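# ELECTRE TRI-nB, pseudo-disjunctive: asymptotic expressivity and maximal antichains

Claude

*Autonomous unpublished manuscript*

**Abstract.** ELECTRE TRI-nB assigns multi-attribute alternatives to ordered categories by comparing them with limiting profiles. With two categories, its pseudo-conjunctive rule yields one partition per antichain of a product of chains. Bouyssou, Marchant and Pirlot showed that its pseudo-disjunctive rule, under unanimity and without thresholds, yields one per *maximal* antichain.

We determine asymptotically the logarithm of the number of maximal antichains, provided every chain length is negligible compared with the standard deviation of the rank. It is an explicit fraction of the logarithm of the number of antichains, and this fraction involves the lengths modulo 3. For $n\to\infty$ chains of length $m\ge3$, it tends to $(\log_2 3)/3$, whereas it is $1/2$ for the Boolean lattice.

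We then study the pseudo-disjunctive rule with the ELECTRE III outranking relation, on $n$ scales of $m$ levels. Here the corresponding fraction tends to 1 if $m=2$ and $n\to\infty$, or if $m\to\infty$ and $\log\log n=o(m)$.

## 1 Introduction

ELECTRE TRI-nB (ETRI-nB for short) was introduced by Fernández et al. (2017). It describes the boundary between two ordered categories by a set of limiting profiles, which can be exploited by a pseudo-conjunctive (pc) or a pseudo-disjunctive (pd) rule.

Bouyssou, Marchant and Pirlot (2023), henceforth BMP23, proved that ETRI-nB-pc produces every monotone partition. In a sequel (2024a, henceforth BMP24), they found the pd rule much less tractable. They characterized one special case, Model $F^{\underline u}$, by means of maximal antichains, and proposed to measure the gap between the two rules by counting partitions. Their tables suggest that maximal antichains form a vanishing proportion of all antichains. For general grids, they obtained only a lower bound that they regard as very weak. They gave no count for ETRI-nB-pd itself.

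This paper has two main results. Theorem 1 solves their counting problem on the logarithmic scale, for scales of arbitrary lengths none of which dominates the others. Theorem 2 shows that the conclusion changes for the full method. On binary scales, and on scales of equal length growing faster than $\log\log n$, ETRI-nB-pd is as expressive as ETRI-nB-pc on the logarithmic scale. Thus, in these regimes, the loss in the exponent comes from the restriction to Model $F^{\underline u}$.

## 2 Framework and notation

The set of alternatives is $X=X_1\times\dots\times X_n$, where $X_i=\{0,\dots,m_i-1\}$ and $m_i\ge2$. It is ordered componentwise. We write $e_i$ for the $i$th unit vector, $\operatorname{rk}(x)=\sum_i x_i$ for the rank, and ${\uparrow}T$ for the up-set generated by $T$. A set $Z$ is *convex* if $x\le y\le z$ and $x,z\in Z$ imply $y\in Z$. Logarithms are to base 2.

The width of $X$, that is, the largest size of an antichain, is $\alpha=\alpha(X)$. The rank of a uniformly random alternative has mean and variance
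$$\mu=\tfrac12\sum_i(m_i-1),\qquad \sigma^2=\tfrac1{12}\sum_i(m_i^2-1).$$

A partition $\langle\mathcal A,\mathcal U\rangle$ of $X$ into satisfactory and unsatisfactory alternatives is *monotone* if $\mathcal U$ is a down-set. As in Section 6 of BMP24, the ordered scales are fixed. Our counts include partitions that have an empty category or do not distinguish all levels.

Let $S$ be an outranking relation on $X$ with asymmetric part $P$. A set of limiting profiles is a set $\mathcal P\subseteq X$, of any size, containing no pair related by $P$. The pd rule is
$$x\in\mathcal U\iff p\mathrel Px\text{ for some }p\in\mathcal P,\text{ and }x\mathrel Pq\text{ for no }q\in\mathcal P.\tag{1}$$
The models differ in the choice of $S$.

- In Model $F^{\underline u}$, $x\mathrel Sy$ iff $x\ge y$.
- In Model $F^c$, $x\mathrel Sy$ iff $\{i:x_i\mathrel{S_i}y_i\}\in\mathcal F$, where the $S_i$ are semiorders compatible with the scales and $\mathcal F$ is closed under supersets. Model $F$ also allows vetoes.
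- ETRI-nB-pd uses the outranking relation of ELECTRE III (BMP23, Section 2.1).

We only need ELECTRE III without vetoes and with zero indifference thresholds. In that case,
$$x\mathrel Sy\iff 1-\sum_i w_i\min\Big\{1,\frac{(y_i-x_i)^+}{t_i}\Big\}\ge\lambda.\tag{2}$$
The weights $w_i$ are positive and sum to 1, the preference thresholds $t_i$ are positive, and $1/2\le\lambda\le1$.

We denote by $d_E(X)$ and $d_F(X)$ the numbers of antichains and of maximal antichains of $X$. When all $m_i$ equal $m$, we write $D_E(m,n)$ and $D_F(m,n)$, and $D_{pd}(m,n)$ is the number of partitions produced by ETRI-nB-pd.

## 3 Partitions and antichains: a digest

By BMP23 and BMP24, ETRI-nB-pc produces $d_E(X)$ partitions, Model $F^{\underline u}$ produces $d_F(X)$, and all the models above produce only monotone partitions.¹ Since $\lambda=1$ turns (2) into dominance,
$$D_F(m,n)\le D_{pd}(m,n)\le D_E(m,n).$$

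The number of antichains is well understood. The estimate $\log D_E(m,n)\sim\alpha$ as $n\to\infty$ is due to Kleitman (1969) for $m=2$, and to Falgas-Ravry, Räty and Tomon (2023) uniformly in $m$. Ashkenazi (2026, 2027) has sharper results.

Less is known about maximal antichains. Ilinca and Kahn (2013) proved that $\log D_F(2,n)\sim\alpha/2$, matching a construction of Duffus, Frankl and Rödl (2011). The case $n=2$ is surveyed in Bouyssou, Marchant and Pirlot (2024b). The general bound of BMP24 is $D_F(m,n)\ge D_E(m,n-1)$, which gives about $\alpha/m$ for the logarithm when $n$ is large.

Our asymptotic statements concern sequences of products. We say that *no scale dominates* if
$$\max_i m_i=o(\sigma).\tag{L}$$
For equal lengths, (L) just means $n\to\infty$, with no condition on $m$.

Under (L), the rank satisfies the central limit theorem. Its distribution is log-concave, so it also satisfies the local limit theorem (Bender, 1973). Moreover, a middle level is a largest antichain (de Bruijn et al., 1951). Hence, uniformly for $k=\mu+o(\sigma)$,
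$$\#\{x:\operatorname{rk}(x)=k\}\sim\alpha\sim\frac{|X|}{\sigma\sqrt{2\pi}}.\tag{3}$$
The normalized rank has variance 1, so its first absolute moment also converges. This gives
$$\sum_{x\in X}|\operatorname{rk}(x)-\mu|\sim|X|\,\sigma\sqrt{2/\pi}\sim2\sigma^2\alpha.\tag{4}$$

¹ We do not use the strict inclusions between models stated in BMP24. The example offered for $F\ne E$ in Proposition 2 of its arXiv version does have a representation in Model $F$. Take the natural orders, the single profile 2221, a veto of level 2 over level 0 on attributes 1 to 3, and minimal winning coalitions $\{4\}$ and $\{1,2,3\}$.

## 4 Counting maximal antichains

Let $M$ be the product of those $m_i$ that are at least 3, with $M=1$ if there is none. Write $M=3q+r$ with $r\in\{0,1,2\}$, and put
$$\kappa(M)=\frac{q\log3+r/2}{M}.$$

**Theorem 1.** *Along any sequence of products of chains satisfying* (L),
$$\log d_E(X)=(1+o(1))\,\alpha\qquad\text{and}\qquad\log d_F(X)=(\kappa(M)+o(1))\,\alpha.$$
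*In particular, as $n\to\infty$ and uniformly in $m\ge3$,*
$$D_F(m,n)=D_E(m,n)^{(\log3)/3+o(1)}.$$

The case $M=1$ is the theorem of Ilinca and Kahn. Table 1 shows that a single non-binary attribute already changes the constant, and that a longer scale can lower it.

| $M$ | 1 | 4 | 5 | 7 | 8 | 25 | $3\mid M$, or $M\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\kappa(M)$ | 0.5 | 0.5212 | 0.5170 | 0.5243 | 0.5212 | 0.5272 | 0.5283 |

*Table 1: Some values of $\kappa$.*

By passing to subsequences, we may assume throughout the proof that $M$ is constant or tends to infinity.

### 4.1 A lower bound

A *segment* is a set $\{y,y+e_i,y+2e_i\}$. An *ordered tiling* of a product $Y$ is a partition of $Y$ into chains $\tau_1,\dots,\tau_h$ such that every initial union $\tau_1\cup\dots\cup\tau_j$ is a down-set.

**Lemma 1.** *If every factor of $Y$ has length at least 3, then $Y$ has an ordered tiling by segments and at most two singletons.*

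*Proof.* A chain of length $m$ has such a tiling with $m\bmod3$ singletons.

Suppose that $Y$ and $Y'$ have ordered tilings by segments and by $a$ and $a'$ singletons respectively. We tile $Y\times Y'$ by going through the tiles $\tau$ of $Y$ in order.

- If $\tau$ is a segment, list the sets $\tau\times\{y'\}$ by nondecreasing rank of $y'$.
- If $\tau$ is a singleton, list the sets $\tau\times\tau'$, where $\tau'$ runs in order through the tiles of $Y'$.

Each initial union has the form $(D\times Y')\cup((D\cup\tau)\times D')$, where $D$, $D\cup\tau$ and $D'$ are down-sets. So this tiling is ordered, and it has $aa'$ singletons.

Next, $\{0,\dots,4\}^2$ has an ordered tiling with one singleton. Take successively
$$[0,2]\times[0,1],\quad[0,1]\times[2,4],\quad\{(2,2)\},\quad[3,4]\times[0,2],\quad[2,4]\times[3,4],$$
and split each rectangle into two segments, the lower one first.

The same holds for any two lengths $m,m'\ge5$ congruent to 2 modulo 3. First tile the part $y_1<m-5$ by segments, then what remains of the part $y_2<m'-5$, and finally the top $5\times5$ square.

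Now group the factors of length congruent to 2 in pairs, leaving at most one unpaired, and apply the product construction. ∎

*Proof of the lower bounds in Theorem 1.* Clearly $d_E(X)\ge2^\alpha$.

Write $X=Y\times X'$, where $Y$ is the product of some of the scales and $|Y|=o(\sigma)$. The rank variance of $Y$ is at most $|Y|^2$. Thus $X'$ satisfies (L), with standard deviation asymptotic to $\sigma$.

Let $\tau_1,\dots,\tau_h$ be an ordered tiling of $Y$, and let $k$ be a middle rank of $X'$. Consider the chains
$$\tau_j\times\{z\},\qquad 1\le j\le h,\quad \operatorname{rk}(z)=k-j.$$
Points of different chains are incomparable. Indeed, let $(y,z)\le(y',z')$ be two of their points, with $y\in\tau_i$ and $y'\in\tau_j$. Then $y\le y'$ gives $i\le j$, while $z\le z'$ gives $i\ge j$. Hence $i=j$ and $z=z'$.

Any choice of one point from each chain therefore extends to a maximal antichain, and different choices have different extensions. By (3), each $j$ contributes $(1+o(1))\alpha/|Y|$ chains, uniformly in $j$. Consequently,
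$$\log d_F(X)\ge(1+o(1))\frac{\alpha}{|Y|}\sum_j\log|\tau_j|.\tag{5}$$

Suppose that $M$ is constant. Let $Y_0$ be the product of the non-binary scales. By (L), there is also a binary scale, and we take $Y=Y_0\times\{0,1\}$. Lemma 1 tiles $Y_0$ with $q$ segments and $r$ singletons. Replace each segment $\tau$ by $\tau\times\{0\}$ followed by $\tau\times\{1\}$, and each singleton $\tau$ by $\tau\times\{0,1\}$. The sum in (5) is then $2q\log3+r=|Y|\,\kappa(M)$.

Suppose that $M\to\infty$. Fix $K$, and put non-binary scales into $Y$ until $|Y|\ge K$. Then $|Y|\le K\max_i m_i=o(\sigma)$. Lemma 1 and (5) give the coefficient $(1-2/K)(\log3)/3$, and $K$ is arbitrary. ∎

### 4.2 Maximal antichains in convex sets

For $Z\subseteq X$, let $\operatorname{ma}(Z)$ be the number of maximal antichains of the poset $Z$. Let $\nu(Z)$ be the largest number of disjoint segments contained in $Z$.

The next lemma extends Claim 2 of Ilinca and Kahn (2013) and follows their induction. Palmer and Patkós (2023) prove an analogous bound for graphs, in terms of induced triangle matchings.

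**Lemma 2.** *If $Z$ is convex, then*
$$\log\operatorname{ma}(Z)\le\tfrac12|Z|+\big(\log3-\tfrac32\big)\,\nu(Z).$$

*Proof.* We use induction on $|Z|$. Note that $\log3>3/2$ and that $\nu$ is monotone under inclusion.

If $Z$ has no three-element chain, it splits into two antichains. A maximal antichain is determined by its trace on the smaller one, so $\operatorname{ma}(Z)\le2^{|Z|/2}$.

Suppose that some minimal element $x$ of $Z$ has at least three elements of $Z$ strictly above it. Distinguishing whether $x$ is used, we get
$$\operatorname{ma}(Z)\le\operatorname{ma}(Z\setminus\{x\})+\operatorname{ma}(Z\setminus{\uparrow}x).$$
Both sets are convex, and the bound follows from $2^{-1/2}+2^{-2}<1$. The dual argument applies if a maximal element has at least three elements strictly below it.

In the remaining case, take $x<y<z$ in $Z$ with $x$ minimal and $z$ maximal. An element of $Z$ comparable with one of them lies above $x$ or below $z$, so it is one of the three. By convexity, the interval $[x,z]$ of $X$ equals $\{x,y,z\}$, and is therefore a segment. Deleting it preserves convexity, divides $\operatorname{ma}$ by 3, and lowers the right-hand side by at least $\log3$. ∎

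### 4.3 An upper bound

We use the container method (Kleitman and Winston, 1982; Sapozhenko, 2007), with convex containers as in Ilinca and Kahn (2013).

For equal lengths $m\ge3$, the upper bound could also be obtained by combining the containers of Falgas-Ravry et al. (2023) with the theorem of Moon and Moser (1965), by which a graph on $v$ vertices has at most $3^{v/3}$ maximal independent sets. In general, we must also control the number of segments.

Give the step from $x$ to $x+e_i$ the weight $\omega_i(x_i)$, where
$$\omega_i(a)=(a+1)(m_i-1-a).$$
These weights appear in Pohoata and Zakharov (2024). Measuring a down-set by the weight that leaves it is the approach of Ashkenazi (2027).

For a down-set $D$ and $x\in D$, let $\varphi_D(x)$ be the total weight of the steps from $x$ to $X\setminus D$. Every step ending in $D$ starts in $D$. Also, $\omega_i(-1)=\omega_i(m_i-1)=0$ and $\omega_i(a)-\omega_i(a-1)=m_i-1-2a$. Subtracting incoming from outgoing weights and using (4), we obtain
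$$\sum_{x\in D}\varphi_D(x)=2\sum_{x\in D}(\mu-\operatorname{rk}(x))\le\sum_{x\in X}|\operatorname{rk}(x)-\mu|=(1+o(1))\,2\sigma^2\alpha.\tag{6}$$

Fix $0<\varepsilon<1/4$ and define
$$Z(D)=\{x\in D:\varphi_D(x)\ge(1-2\varepsilon)\,2\sigma^2\}.$$

**Lemma 3.** *The set $Z(D)$ is convex. Under* (L), *uniformly in $D$,*
$$|Z(D)|\le\frac{1+o(1)}{1-2\varepsilon}\,\alpha,\qquad\nu(Z(D))\le\frac{q/M+o(1)}{1-2\varepsilon}\,\alpha.$$

*Proof.* Let $x\le y$ be in $D$, and suppose that $x+e_i\in X\setminus D$. Then $y_i=x_i$, since otherwise $x+e_i\le y$. Hence $y+e_i\in X\setminus D$, and the two steps have the same weight. So $\varphi_D$ is nondecreasing on $D$, and $Z(D)$ is convex.

The first bound follows from (6). If $M\to\infty$, the second follows from $\nu(Z)\le|Z|/3$.

Let $M$ be constant. Write $X=Y_0\times B$, where $B$ is the product of the binary scales. For $z\in B$, let $g(z)$ be the number of $y\in Y_0$ with $(y,z)\in D$. The sets
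$$D_j=\{z\in B:g(z)\ge3j\},\qquad1\le j\le q,$$
are down-sets of $B$.

Take $\nu=\nu(Z(D))$ disjoint segments in $Z(D)$. Each lies in a fibre $Y_0\times\{z\}$. Say that a segment *exits* in a binary direction $i$ if the step in that direction from its least element ends in $X\setminus D$. The same is then true for its other two elements. Binary steps have weight 1, and the other steps from a point have total weight $O(1)$. Thus each segment exits in at least $(1-2\varepsilon)2\sigma^2-O(1)$ binary directions.

If $k$ of the segments over $z$ exit in direction $i$, then $g(z+e_i)\le g(z)-3k$. The step from $z$ to $z+e_i$ therefore leaves at least $k$ of the sets $D_j$. Applying (6) in $B$ to each $D_j$ gives
$$\nu\cdot\big((1-2\varepsilon)2\sigma^2-O(1)\big)\le q\,(1+o(1))\,2\sigma^2\alpha(B).$$
Finally, $\alpha(B)\sim\alpha/M$ by (3). ∎

**Lemma 4.** *Under* (L), *there is a family of $2^{o(\alpha)}$ pairs $(D,I_0)$, with $D$ a down-set, such that every antichain $I$ satisfies $I\setminus Z(D)=I_0$ for one of them.*

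*Proof.* **Part 1: small antichains.** We use rectangles, in the manner of Falgas-Ravry et al. (2023). By (L), we can write $X=X'\times X''$, where each factor has rank variance at least $\sigma^2/3$. By Dilworth's theorem, partition $X'$ into $\alpha(X')$ chains $C'$, and $X''$ into $\alpha(X'')$ chains $C''$.

Call the chains $C'\times\{z\}$ *rows* and the chains $\{y\}\times C''$ *columns*. By (3), their total number is
$$\alpha(X')|X''|+|X'|\alpha(X'')=O(\alpha).$$
An antichain is determined by the rows and columns it meets, because within each rectangle $C'\times C''$ it must match them in opposite orders. Hence, for any given bound $o(\alpha)$ on their size, there are only $2^{o(\alpha)}$ antichains.

**Part 2: points of low weight.** The function $W(x)=\sum_i\omega_i(x_i)$ has mean $\sum_i(m_i^2-1)/6=2\sigma^2$. Call $x$ *poor* if $W(x)<(1-\varepsilon)2\sigma^2$.

If $x$ is poor, the part of $W(x)$ coming from $X'$ or the part coming from $X''$ is more than $\varepsilon\sigma^2$ below its mean. Each part has variance at most $\sum_i m_i^4=o(\sigma^4)$. By Chebyshev's inequality, the poor points are covered by $o(\alpha)$ rows and columns. So every antichain contains only $o(\alpha)$ poor points.

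**Part 3: choice of $D$.** Scan the elements of $I$ by nondecreasing rank. Maintain a set $T$, initially empty, and the down-set $D=X\setminus{\uparrow}T$. When $x$ is scanned, let $G(x)$ be the set of its upper covers in the current $D$. Add $x$ to $T$ if the steps from $x$ to $G(x)$ have total weight at least $2\varepsilon\sigma^2$.

The sets $G(x)$, for $x\in T$, are disjoint, and their union is an antichain. Indeed, suppose that $y'<y$, with $y'\in G(x')$ and $y\in G(x)$. Then $x'$ has smaller rank than $x$. So $y$, which is above $x'$, had already left $D$ when $x$ was scanned, a contradiction.

For $x\in T$, we have $|G(x)|\ge2\varepsilon\sigma^2/\max_i m_i^2$, which tends to infinity. Hence $|T|=o(\alpha)$.

Now consider the final $D$. Every $x\in I\setminus T$ lies in $D$ and satisfies $\varphi_D(x)\ge W(x)-2\varepsilon\sigma^2$. Thus $I_0=I\setminus Z(D)$ consists of $T$ and some poor points. Both $T$ and $I_0$ are antichains of size $o(\alpha)$, uniformly in $I$, and $T$ determines $D$. Part 1 completes the proof. ∎

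*Proof of the upper bounds in Theorem 1.* Fix a pair $(D,I_0)$ from Lemma 4. At most $2^{|Z(D)|}$ antichains $I$ correspond to it, so $\log d_E(X)\le(1+o(1))\alpha/(1-2\varepsilon)$.

Let $Z'$ be the set of elements of $Z(D)$ that are incomparable with every element of $I_0$. It is the intersection of $Z(D)$ with an up-set and a down-set, so it is convex. If $I$ is a maximal antichain of $X$, then $I\setminus I_0$ is a maximal antichain of $Z'$. Lemmas 2–4 give
$$\log d_F(X)\le\Big(\frac12+\Big(\log3-\frac32\Big)\frac qM+o(1)\Big)\frac{\alpha}{1-2\varepsilon}=\frac{\kappa(M)+o(1)}{1-2\varepsilon}\,\alpha.$$
Let $\varepsilon$ tend to 0. ∎

### 4.4 The case of few attributes

Condition (L) fails when $n$ is fixed, but a gap in the exponent remains. The next result implies that $D_F/D_E\to0$ whenever $m,n\ge2$ and $m+n\to\infty$, as the tables of BMP24 suggest.

**Proposition 1.** *There is an absolute constant $c>0$ such that $D_F(m,n)\le D_E(m,n)^{1-c}$ for all $m,n\ge2$.*

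*Proof.* Theorem 1 covers all large $n$, and $D_F<D_E$ always holds. It therefore suffices to fix $n$ and let $m$ be large. Constants below may depend on $n$.

Put $H=m^{n-1}$. As in Part 1 of Lemma 4, an antichain is determined by the lines it meets in directions 1 and 2, and there are $2H$ such lines. Thus $H/n\le\alpha\le\log D_E\le2H$. Moreover, for a small constant $\beta>0$, at most $D_E^{1/2}$ antichains have size less than $\beta H$.

Let $I$ be a maximal antichain with $|I|\ge\beta H$. From each $x\in I$, walk in each direction $\pm e_j$ until leaving $X$ or reaching a point comparable with another element of $I$. In the second case, select one such element as a *guard* of $x$. Call *private* the points visited before stopping, including $x$.

For a fixed direction, private points of different elements of $I$ are incomparable. So all private points for this direction have distinct projections along any given attribute $i\ne j$, and there are at most $H$ of them. It follows that at least $\beta H/2$ elements of $I$ have at most $K=\lceil4n/\beta\rceil$ private points in each direction.

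Each element has at most $2n$ guards. Hence these elements include a set $G$ of size at least $\gamma H$, with $\gamma=\beta/(8n+2)$, in which no element guards another.

Delete any $k$ elements of $G$ from $I$, obtaining $I'$. Let $y$ be incomparable with all of $I'$. By maximality, $y$ is comparable with a deleted element $x$, say $y\ge x$. If $y_j-x_j\ge K$, the walk from $x$ in direction $e_j$ stops at a point below or equal to $y$. Its guard lies below or at that point, since $I$ is an antichain. This is impossible, because the guard belongs to $I'$. The case $y\le x$ is symmetric.

There are therefore at most $2K^nk$ such points $y$, so $I'$ is contained in at most $2^{2K^nk}$ antichains. On the other hand, each $I$ yields at least $(\gamma H/k)^k$ sets $I'$. Take $k=\lfloor\gamma H\,2^{-2K^n-1}\rfloor$. Double counting gives
$$D_F\le D_E^{1/2}+2^{-k}D_E.$$
Since $k$ and $\log D_E$ are both of order $H$, the result follows. ∎

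## 5 The expressivity of ETRI-nB-pd

**Theorem 2.** *Consider a sequence of pairs $(m,n)$ with $n\ge2$, such that either*

1. *$m=2$ and $n\to\infty$, or*
2. *$m\to\infty$ and $\log\log n=o(m)$.*

*Then $D_{pd}(m,n)=D_E(m,n)^{1-o(1)}$. For each $(m,n)$, that many partitions are obtained from a single relation of the form* (2), *by varying only the profiles.*

It is convenient to reparametrize (2). Given positive numbers $u_i$ and $t_i$, define the *deficit* of $z$ against $y$ by
$$L(y,z)=\sum_i u_i\min\{t_i,(y_i-z_i)^+\}.$$
Put $\Lambda=\sum_i u_it_i$ and $w_i=u_it_i/\Lambda$. If $0<\theta\le\Lambda/2$, a cutting level $\lambda$ slightly above $1-\theta/\Lambda$ lies in $[1/2,1]$ and gives
$$z\mathrel Sy\iff L(y,z)<\theta.\tag{7}$$
Once $t_1\ge m$, increasing $t_1$ increases $\Lambda$ without changing $L$. In that case, (7) can be realized for every $\theta>0$.

We say that $Z\subseteq X$ has *private profiles* if there is an injection $p:Z\to X\setminus Z$ such that the restriction of $P$ to $Z\cup p(Z)$ consists exactly of the pairs $(p(x),x)$. For each nonempty $Z'\subseteq Z$, the set $p(Z')$ is then a set of limiting profiles, and (1) gives $\mathcal U\cap Z=Z'$. So we obtain at least $2^{|Z|}-1$ partitions.

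When $n\to\infty$, we have $\log D_E\sim\alpha$. It is then enough to find a set of size $(1-o(1))\alpha$ with private profiles. We treat two simple cases before the general one.

### 5.1 The case $m=2$

Use simple majority: $w_i=1/n$, $t_i=1$ and $\lambda=1/2$. With $a=\lfloor n/2\rfloor+1$, the relation $z\mathrel Sy$ fails iff $y_i>z_i$ on at least $a$ attributes.

Let $Z$ be the level of rank $n-a$, and let $p(x)$ be the complement of $x$, which has rank $a>n-a$. An element of $Z$ is strictly preferred to nothing, and $p(x)\mathrel Pz$ holds iff $z\le x$. So $Z$ has private profiles, and $|Z|\sim\alpha$ by (3).

### 5.2 The case of long scales

**Proposition 2.** *For all $m,n\ge2$, each of ETRI-nB-pd, Model $F^c$ and Model $F$ produces at least $D_E(m-1,n)$ partitions. If $m/n\to\infty$, this number is $D_E(m,n)^{1-o(1)}$.*

*Proof.* Let $z\mathrel Sy$ iff $z_i\ge y_i$ for some $i$. This relation belongs to Model $F^c$. It also has the form (7), with
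$$u_1=1,\quad t_1\ge m,\qquad u_j=m,\quad t_j=1\quad(j\ne1),\qquad\theta=m(n-1)+1.$$
Here $y\mathrel Pz$ iff $y_i>z_i$ for all $i$. Since $P$ is transitive, the second clause of (1) follows from the first.

Any nonempty down-set $\mathcal U\subseteq\{0,\dots,m-2\}^n$ is obtained from the profiles $x+(1,\dots,1)$, with $x$ maximal in $\mathcal U$. The empty down-set is obtained from the profile $(0,\dots,0)$.

For the second claim, we may assume that $n$ is constant or tends to infinity. If $n\to\infty$, use Theorem 1, (3) and $(1-1/m)^n\to1$. If $n$ is constant, note that each face $x_i=m-1$ is a union of $m^{n-2}$ chains of length $m$. Hence
$$\log D_E(m,n)-\log D_E(m-1,n)\le n\,m^{n-2}\log(m+1),$$
which is negligible compared with $\log D_E(m,n)\ge m^{n-1}/n$. ∎

### 5.3 The general case

By Proposition 2 and passage to subsequences, it remains to treat the case $m,n\to\infty$ with $\log\log n=o(m)$.

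When $m$ is much smaller than $n$, a typical $x$ has many coordinates at the top level, so $x+(1,\dots,1)$ is not in $X$. We add 1 modulo $m$ instead. The deficit of $x$ against this profile then varies with the top coordinates of $x$. A few special attributes will make up the difference, and they will be able to do so in only one way.

**A mixed-radix system.** Let
$$b=\big\lfloor\min\{\log n,\ (m/\log\log n)^{1/9}\}\big\rfloor.$$
Then $b\to\infty$ and $b^8\log\log n=o(m)$. Let $Q=b^h$ be the largest power of $b$ not exceeding $\sqrt n/b^2$. Put
$$s=\lceil\log(h+1)\rceil=O(\log\log n),\qquad Q_k=b^{\max\{0,\,h+1-2^k\}}\quad(0\le k\le s).$$
Thus $Q_0=Q$ and $Q_s=1$. The integers $b_k=Q_{k-1}/Q_k$ satisfy $b_k=b^{2^{k-1}}$ for $k<s$, and $b\le b_s\le b^{2^{s-1}}$. Consequently,
$$b_kQ_{k-1}\le bQ\quad(1\le k\le s),\qquad\sum_{k=1}^s\frac1{b_k}=O(1/b).$$
Every integer can be written uniquely as $d_0Q+\sum_{k=1}^sd_kQ_k$, with integer coefficients and $0\le d_k<b_k$ for $k\ge1$. We call $d_1,\dots,d_s$ its *digits*.

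**The attributes.** We give each attribute $j$ a positive integer coefficient $\rho_j$, and write $\rho(x)=\sum_j\rho_jx_j$. Let $\delta_k=2^{k-s-1}$ and $\delta=\sum_{k=1}^s\delta_k<1$.

- Attribute 1 has $\rho_1=u_1=Q$ and $t_1\ge m$.
- For each $1\le k\le s$ and $1\le d<b_k$, one attribute is reserved as the *digit attribute* $j=(k,d)$, of *class* $k$. It has
$$\rho_j=dQ_k,\qquad u_j=m\rho_j,\qquad t_j=1+\frac{\rho_j-\delta_k}{m\rho_j}.$$
- Every other attribute has $\rho_j=1$, $u_j=m$ and $t_j=1$.

Summing over the digit attributes, we get
$$\sum\rho_j\le sbQ,\qquad\sum\rho_j^2\le\sum_{k=1}^s b_kQ_{k-1}^2\le2bQ^2=o(n).\tag{8}$$
In particular, only $o(n)$ attributes are reserved, so the construction is possible for large $n$.

The contribution $L_j$ of an attribute $j\ne1$ to $L(y,z)$ is 0 if $y_j\le z_j$. Otherwise it is $m\rho_j$, with one exception: a digit attribute of class $k$ with $y_j-z_j\ge2$ contributes $(m+1)\rho_j-\delta_k$.

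**The threshold.** Put $R=\sum_{j\ne1}\rho_j$ and $\Delta_0=mQ/b$. Since $Q>\sqrt n/b^3$, the choice of $b$ gives
$$\sqrt{mn}=o(\Delta_0),\qquad sbQ=o(\Delta_0).\tag{9}$$
An integer $\Delta\in[\Delta_0,\Delta_0+Q)$ will be chosen later. We define $S$ by (7), with
$$\theta=(m-1)R+\Delta-\delta.$$
For a level $a$, let
$$v_a(y)=m\sum_{j\ne1:\ y_j=a}\rho_j,\qquad\text{and put}\qquad\xi(y)=\Delta+v_0(y)-R.$$
Then, for every $y$,
$$\theta=mR-v_0(y)+\xi(y)-\delta.\tag{10}$$

**Lemma 5.** *Suppose that $\xi(y)>sbQ$. Then $L(y,z)\ge\theta$ implies $\rho(y)-\rho(z)\ge\Delta$. If moreover all digits of $\xi(y)$ are nonzero, at most one $z$ satisfies both $L(y,z)\ge\theta$ and $\rho(y)-\rho(z)=\Delta$.*

*Proof.* Assume $L(y,z)\ge\theta$. The attributes $j\ne1$ contribute at most $mR-v_0(y)+sbQ$. This is less than $\theta$ by (10), because $\xi(y)\ge sbQ+1$. Hence $y_1>z_1$, and attribute 1 contributes $Q(y_1-z_1)$.

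Let $J$ be the set of digit attributes with $y_j-z_j\ge2$. Put $\pi_j=\delta_k$ if $j\in J$ has class $k$, and $\pi_j=0$ if $j\notin J$. For $j\ne1$, the number
$$g_j=\rho_j(y_j-z_j+m-1)-L_j-\pi_j$$
is a nonnegative integer. It vanishes in exactly three cases:

- $(y_j,z_j)=(0,m-1)$;
- $y_j-z_j=1$;
- $j\in J$ and $y_j-z_j=2$.

Summing over the attributes gives
$$\rho(y)-\rho(z)=\Delta+\big(L(y,z)-\theta\big)+\Big(\sum_j\pi_j-\delta\Big)+\sum_{j\ne1}g_j.$$
The left-hand side is an integer, and the right-hand side exceeds $\Delta-1$. This proves the first claim.

Suppose that $\rho(y)-\rho(z)=\Delta$. Then all $g_j$ vanish and $\sum_j\pi_j\le\delta$. Computing $\rho(y)-\rho(z)$ from the three cases, we find
$$Q(y_1-z_1)+\sum_{j\in J}\rho_j=\xi(y).\tag{11}$$
Write $\xi(y)=d_0Q+\sum_kd_kQ_k$, and assume that $d_1,\dots,d_s$ are nonzero.

Modulo $Q_{s-1}$, only attributes of class $s$ contribute to the left-hand side of (11). Since $d_s\ne0$, the set $J$ contains one of them. It cannot contain two, as $2\delta_s>\delta$. So its only element of class $s$ is $(s,d_s)$.

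Remove this attribute, and repeat the argument for $k=s-1,\dots,1$, working modulo $Q_{k-1}$ and using $2\delta_k>\delta_1+\dots+\delta_k$. We obtain $J=\{(k,d_k):1\le k\le s\}$ and $y_1-z_1=d_0$. Together with the three cases, this determines $z$. ∎

*End of the proof of Theorem 2.* For $x\in X$, write
$$\Delta+v_{m-1}(x)-R=d_0Q+\sum_{k=1}^sd_kQ_k.$$
Call $x$ *good* if it satisfies the following conditions.

(a) Both $|v_0(x)-R|$ and $|v_{m-1}(x)-R|$ are at most $\Delta_0/2$.

(b) The digits $d_1,\dots,d_s$ are nonzero.

(c) We have $x_1+d_0\le m-1$, and $x_j\le m-3$ for each $j=(k,d_k)$.

**Almost all alternatives are good.** Choose $x$ and $\Delta$ uniformly and independently. By (8), each $v_a(x)$ has mean $R$ and variance at most $m\sum_{j\ne1}\rho_j^2=O(mn)$. By (9) and Chebyshev's inequality, (a) fails with probability $o(1)$.

Since $\Delta$ is uniform modulo $Q$, the digits are uniform and independent of $x$. So (b) fails with probability $O(1/b)$, and the second part of (c) fails with probability at most $2s/m$.

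Under (a), we have $0\le d_0\le2\Delta_0/Q=2m/b$. The first part of (c) therefore excludes a further proportion $O(1/b)$. Hence we can fix $\Delta$ so that a proportion $1-o(1)$ of $X$ is good.

**Many good alternatives share a value of $\rho$.** By (8) and $Q^2=o(n)$, the variance of $\rho(x)-\operatorname{rk}(x)$ is $o(m^2n)=o(\sigma^2)$. Thus $(\rho-\mathbb E\rho)/\sigma$ is asymptotically standard normal.

For fixed $\eta>0$, the good alternatives with $|\rho-\mathbb E\rho|\le\eta\sigma$ form a proportion
$$\frac1{\sqrt{2\pi}}\int_{-\eta}^{\eta}e^{-t^2/2}\,dt+o(1)$$
of $X$. On them, $\rho$ takes at most $2\eta\sigma+1$ values. Let $Z$ be a largest set of good alternatives on which $\rho$ is constant. Since $\eta$ is arbitrary, (3) gives $|Z|\ge(1-o(1))\alpha$.

**The set $Z$ has private profiles.** For $x\in Z$, define $p(x)\in X$ by
$$p(x)_j=\begin{cases}x_1+d_0&\text{if }j=1,\\ x_j+2&\text{if }j=(k,d_k)\text{ for some }k,\\ (x_j+1)\bmod m&\text{otherwise.}\end{cases}$$
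Then $v_0(p(x))=v_{m-1}(x)$. So $\xi(p(x))=d_0Q+\sum_kd_kQ_k$, and its digits are nonzero. Direct computation and (10) give
$$L(p(x),x)=mR-v_0(p(x))+\xi(p(x))-\delta=\theta,$$
$$\rho(p(x))-\rho(x)=R-v_0(p(x))+\xi(p(x))=\Delta.$$
Thus $\rho$ is constant on $p(Z)$, where it exceeds its value on $Z$ by $\Delta$.

By (a) and (9), every $y\in Z\cup p(Z)$ has $\xi(y)\ge\Delta_0/2>sbQ$. Let $y,z\in Z\cup p(Z)$ satisfy $L(y,z)\ge\theta$. The first part of Lemma 5 forces $y=p(x)$ for some $x\in Z$, and $z\in Z$. The second part then gives $z=x$, and it also shows that $p$ is injective.

By (7), the restriction of $P$ to $Z\cup p(Z)$ therefore consists exactly of the pairs $(p(x),x)$. ∎

## 6 Conclusion

For two categories, fixed scales and an unrestricted number of profiles, we have shown the following.

1. When no scale dominates, Model $F^{\underline u}$ produces $d_E^{\kappa(M)+o(1)}$ partitions, with an explicit exponent between $1/2$ and $(\log3)/3$.
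2. For equal lengths, its exponent is bounded away from 1 over all $m,n\ge2$.
3. ETRI-nB-pd has exponent tending to 1 if $m=2$ and $n\to\infty$, or if $m\to\infty$ and $\log\log n=o(m)$.
4. Models $F^c$ and $F$ have exponent tending to 1 if $m/n\to\infty$.

An exponent tending to 1 is a statement about logarithms. It does not imply that most monotone partitions are representable.

We have not determined the exponent of ETRI-nB-pd when $3\le m=O(\log\log n)$. In that range, Theorem 1 only places it asymptotically between $(\log3)/3$ and 1. Our results also leave open the exponents of Models $F^c$ and $F$ when $3\le m=O(n)$.
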